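\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ent}{\mathbf{Ent}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\gap}{\mathrm{gap}(\nu)}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The log-Sobolev constant of the lamplighter]{A Variational Estimate for the Logarithmic Sobolev Constant of the Lamplighter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{logarithmic Sobolev inequalities, wreath product, lamplighter graph, Dirichlet eigenvalue, Ising model}
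\subjclass{60E15, 60J27, 26D10}

\begin{abstract}
For any finite reversible base and any independent finite reversible lamps, we determine the logarithmic Sobolev constant of the lamplighter up to a universal factor. When the commute time of the base is of smaller order than this constant, we determine it up to a factor $1+o(1)$. We also treat a class of interacting lamps. The examples include tori, regular trees, hypercubes, and high temperature Ising lamps on tori.
\end{abstract}

\maketitle

Put a lamp at every vertex of a finite graph $G=(V,E)$, called the \emph{base}. A walker moves at random on $G$, and only the lamp at the walker's position is allowed to change. The lamps and the walker together form the \emph{lamplighter chain}. If each lamp performs a random walk on a graph $H$, this chain is a random walk on the \emph{wreath product} $H\wr G$.

The mixing parameters of the chain have been related to the base by H\"aggstr\"om and Jonasson \cite{HJ}, Peres and Revelle \cite{PR}, Ganapathy and Tetali \cite{GT}, and Komj\'athy, Miller and Peres \cite{KMP}. The relaxation and mixing times for general $H$ were studied by Komj\'athy and Peres \cite{KP}.

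The logarithmic Sobolev (log-Sobolev) constant was estimated by Abakumov et al.\ \cite{A}. For fair on/off lamps, their main theorem bounds it by a constant times $1/(\nu^*\gap)$, where $\nu^*$ is the smallest stationary probability of the base walk and $\gap$ is its spectral gap. They give a lower bound of the same order when the stationary measure is uniform and $G$ satisfies a condition on the size of neighborhoods. Salez, Tikhomirov and Youssef \cite{STY} used these estimates to find the order of the modified log-Sobolev constant on bases of bounded degree. We know of no sharper estimate of the log-Sobolev constant than that of \cite{A}.

This note improves that estimate in three ways. First, for independent lamps we find the order of the log-Sobolev constant with no assumption beyond irreducibility and reversibility. On irregular graphs the earlier bound can be too large by a factor of order $|V|$. Second, we find the constant itself to first order, provided that the commute time of the base is negligible compared with it. For a fixed lamp chain, this covers every sequence of regular graphs whose spectral gap tends to zero. For instance, with fair lamps and the normalization of Section~\ref{sec:results}, the constant is asymptotic to $\frac{8\log 2}{27\pi^2}n^3$ on the $n$-cycle and to $(\log 2)N2^{N-1}$ on the $N$-dimensional hypercube. Third, we obtain first-order asymptotics for a class of interacting lamps, which contains the Ising model on tori at every temperature above the critical one.

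The condition on the commute time cannot be dropped, as the complete graph shows. For expanders with a fixed lamp chain, our theorem gives only the order of magnitude.

From \cite{A} we take the conditioning of the entropy on the walker's position, and the test functions that freeze the lamps in a set avoided by the walker. Product test functions on wreath products also appear in \cite[Section 4.1]{SZh}. Reducing a lamplighter operator to a family of operators on the base is a known device, see for example \cite{LNW}. The main additional ingredient is Lemma~\ref{lem:min}, which allows one to take the spectral minimum of several commuting log-Sobolev inequalities with almost no loss in the constant. We apply it to blocks of lamps cut out of a random spanning tree.

Section~\ref{sec:results} contains the definitions and statements, Section~\ref{sec:proofs} the proofs, and Section~\ref{sec:examples} the examples.

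\section{Setting and results}\label{sec:results}

Let $G$ be connected, with $|V|\ge2$. The walker jumps along edges at rates $p(x,y)>0$, reversible with respect to a probability measure $\nu$. Simple random walk means $p(x,y)=1/\deg(x)$. Set $\nu^*=\min_x\nu(x)$ and
$$
\cE_\nu(g)=\sum_{\{x,y\}\in E}\nu(x)p(x,y)(g(x)-g(y))^2,
\qquad
\gap=\min_{g\text{ non-constant}}\frac{\cE_\nu(g)}{\var_\nu(g)} .
$$
The lamp at $x$ takes values in a finite set $\Omega_x$ with at least two elements. Let $\mu$ be a probability measure of full support on $\Omega=\prod_x\Omega_x$. For each $x$, let $-\cL_x$ be a $\mu$-reversible Markov generator that changes only the coordinate $\sigma_x$. For $f:\Omega\times V\to\dR$ write $f_x=f(\cdot,x)$. The lamplighter chain has generator
$$
\mathbf Lf(\sigma,x)=\sum_{y\sim x}p(x,y)\big(f(\sigma,y)-f(\sigma,x)\big)-(\cL_xf_x)(\sigma).
$$
It is reversible with respect to $\pi=\mu\times\nu$, and its Dirichlet form is
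$$
\cE_\pi(f)=\sum_\sigma\mu(\sigma)\cE_\nu(f(\sigma,\cdot))+\sum_x\nu(x)\langle f_x,\cL_xf_x\rangle .
$$
Scalar products and norms without a subscript are those of $L^2$ of the relevant probability measure. Let $\ent_\pi(f^2)=\pi(f^2\log(f^2/\pi(f^2)))$. The log-Sobolev constant $C_{LS}(\pi)$ is the least $C$ such that
$$
\ent_\pi(f^2)\le C\,\cE_\pi(f)\qquad\text{for all }f .
$$
We define $C_{LS}(\nu)$ and $C_{LS}(\mu)$ in the same way from the forms $\cE_\nu$ and $\sum_x\langle u,\cL_xu\rangle$. The generator in \cite{A} is $\frac12\mathbf L$, so the constant $C_{LS}(\pi)$ there is twice ours.

We consider two kinds of lamps.
\begin{itemize}
\item \emph{Independent lamps.} Here $\mu=\bigotimes_x\mu_x$, and $-\cL_x$ is an irreducible $\mu_x$-reversible generator on $\Omega_x$. We denote its Dirichlet form by $\cE_x$ and its log-Sobolev constant by $C_{LS}(\mu_x)$.
\item \emph{Heat-bath lamps.} Here $\Omega_x=\{-1,1\}$, the measure $\mu$ is arbitrary, and $\cL_x=I-P_{\{x\}}$. For $B\subset V$, the operator $P_B$ is the conditional expectation under $\mu$ given the lamps outside $B$.
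\end{itemize}
\emph{Fair lamps}, for which $\mu$ is uniform on $\{-1,1\}^V$ and flips occur at rate $1/2$, are of both kinds.

For $\emptyset\ne A\subsetneq V$ let
$$
\lambda_A=\min\{\cE_\nu(g):\ \|g\|=1,\ g=0\text{ on }A\}
$$
be the lowest eigenvalue of the walk killed on $A$. For any $A\subset V$ let
$$
h(A)=\max_\eta\log\frac1{\mu(\sigma_A=\eta)},\qquad h(\emptyset)=0 .
$$
The function $h$ is increasing and $h(A)\ge|A|\log2$, with equality for fair lamps. Define
$$
M=\max_{\emptyset\ne A\subsetneq V}\frac{h(A)}{\lambda_A},\qquad
M_0=\max_{\emptyset\ne A\subsetneq V}\frac{|A|}{\lambda_A},\qquad
T=\max_{x,y}\ \max_{\cE_\nu(g)=1}(g(x)-g(y))^2 .
$$
Thus $T$ is the largest effective resistance for the conductances $\nu(x)p(x,y)$. It is also the largest expected commute time of the base walk.

For $W:V\to[0,\infty)$ let
$$
\lambda(W)=\min_{\|g\|=1}\big\{\cE_\nu(g)+\nu(Wg^2)\big\}.
$$
For independent lamps we set
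$$
S=\max_x\frac{C_{LS}(\mu_x)}{\nu(x)},\qquad
K=\sup_{(u_x)}\frac{\sum_x\ent_{\mu_x}(u_x^2)}{\lambda\big(x\mapsto\cE_x(u_x)\big)} .
$$
The supremum is over families of functions $u_x:\Omega_x\to\dR$ of norm one, not all constant. Our main result compares $C_{LS}(\pi)$ with $K$.

\begin{theorem}\label{th:main}
There is a universal constant $c$ such that, for every base and all independent lamps,
\begin{equation}\label{eq:main}
K\le C_{LS}(\pi)\le K+c\,K^{11/12}\,T^{1/12}.
\end{equation}
Moreover $T\le 6M$ and
\begin{equation}\label{eq:K}
\max(M,S)\le K\le\big(\sqrt M+\sqrt S\big)^2 .
\end{equation}
\end{theorem}

We have not optimized $c$ or the exponent $1/12$. Below, $\asymp$ denotes equality up to constant factors, and $\sim$ between two sequences means that their ratio tends to one.

\begin{corollary}\label{cor}
Assume that the lamps are independent.
\begin{enumerate}
\item[(i)] One has $C_{LS}(\pi)\asymp M+S$, with universal constants.
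\item[(ii)] Along any sequence of chains with $T=o(C_{LS}(\pi))$, one has $C_{LS}(\pi)\sim K$. In particular $C_{LS}(\pi)\sim M$ if $S+T=o(M)$, and $C_{LS}(\pi)\sim S$ if $M=o(S)$.
\item[(iii)] Consider simple random walks on a sequence of graphs with $\gap\to0$ and with bounded ratio of average degree to minimum degree. If every site carries the same fixed lamp chain, with smallest stationary probability $\mu^*$, then
$$
C_{LS}(\pi)\sim M_0\log\frac1{\mu^*}.
$$
\end{enumerate}
\end{corollary}

We shall see that
\begin{equation}\label{eq:M0}
\frac{|V|}{2\,\gap}\le M_0\le\frac1{\nu^*\gap}.
\end{equation}
For fair lamps $S=2/\nu^*$, and $\gap\le2$ when $p$ is a transition matrix. Hence part (i) contains the main theorem of \cite{A} up to the numerical constant. It also gives the lower bound of \cite{A} with no hypothesis on $G$ or $\nu$.

For interacting lamps, we say that a sequence of graphs satisfies Hypothesis $(F)$ if the following holds. For every $\varepsilon>0$ there is an integer $m$ such that each graph carries a random set $Z\subset V$ with $\max_x\dP(x\in Z)\le\varepsilon$, for which all connected components of $V\setminus Z$ have at most $m$ vertices. Tori of fixed dimension satisfy $(F)$: tile the torus by large boxes, and take a uniform translate of the union of their boundaries.

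\begin{theorem}\label{th:inter}
Consider heat-bath lamps.
\begin{enumerate}
\item[(i)] For every base and every $\mu$,
$$
\max\Big(M,\frac2{\nu^*}\Big)\le C_{LS}(\pi)\le C_{LS}(\mu)\Big(148M_0+\frac2{\nu^*}\Big).
$$
\item[(ii)] Fix $\Delta,\kappa,\omega>0$. Consider simple random walks on a sequence of graphs satisfying $(F)$, with degrees at most $\Delta$ and $|V|\to\infty$. Assume that $C_{LS}(\mu)\le\kappa$. Assume also that the law of each lamp given the others depends only on the neighboring lamps, and gives probability at least $\omega$ to both values. Then $C_{LS}(\pi)\sim M$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 4 in the arXiv version of \cite{A} states a bound involving the maximum of $1/\gap$ and $C_{LS}(\mu)$, whereas its proof yields their product. The product is needed. For independent Bernoulli$(q)$ heat-bath lamps with $q\to0$, one has $C_{LS}(\mu)\sim\log(1/q)$ \cite{DSC}, while $M\ge|V|\log(1/q)/(2\,\gap)$.
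\end{remark}

\section{Proofs}\label{sec:proofs}

We use four standard facts: the chain rule for entropy; its tensorization under product measures; the fact that a log-Sobolev constant is at least twice the inverse spectral gap; and the inequality
\begin{equation}\label{eq:rothaus}
\ent_\rho(u^2)\le\Big(2+\log\frac1{\min\rho}\Big)\var_\rho(u),
\end{equation}
valid for any probability measure $\rho$ of full support on a finite set. The last one follows from Rothaus' inequality $\ent_\rho(u^2)\le\ent_\rho((u-\rho(u))^2)+2\var_\rho(u)$, see \cite{Ro,DSC}.

\subsection{Estimates on the base}

\begin{lemma}\label{lem:base}
The bounds \eqref{eq:M0} hold. In addition:
\begin{enumerate}
\item[(a)] If $g\ge0$, $0\le s<\|g\|$ and $A=\{g\le s\}$ is not empty, then
$$
\max\Big(\frac{h(A)}M,\frac{|A|}{M_0},\frac1T\Big)\le\lambda_A\le\frac{\cE_\nu(g)}{(\|g\|-s)^2}.
$$
\item[(b)] $T\le4M_0\le6M$ and $C_{LS}(\nu)\le2T$.
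\item[(c)] For every $f$, $\ \ent_\pi(f^2)\le C_{LS}(\nu)\cE_\pi(f)+\sum_y\nu(y)\ent_\mu(f_y^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $g$ vanishes on $A$, the Cauchy--Schwarz inequality gives $\var_\nu(g)\ge\nu(A)\|g\|^2$. So $\lambda_A\ge\nu(A)\gap$, which proves the upper bound in \eqref{eq:M0}. Next let $\phi$ be an eigenfunction for the gap, with its sign chosen so that $A=\{\phi\le0\}$ has at least $|V|/2$ points. Then $\cE_\nu(\phi_+)\le\cE_\nu(\phi_+,\phi)=\gap\|\phi_+\|^2$. So $\lambda_A\le\gap$, which proves the lower bound.

(a) The function $(g-s)_+$ vanishes on $A$, has norm at least $\|g\|-s$ and has energy at most $\cE_\nu(g)$. This gives the second inequality. The first follows from the definitions, since a function $v$ that vanishes somewhere satisfies $\max v^2\le T\cE_\nu(v)$.

(b) For each $x$ we have $(g(x)-\nu(g))^2\le\|g-g(x)\|^2\le\cE_\nu(g)/\lambda_{\{x\}}\le M_0\cE_\nu(g)$. Hence $T\le4M_0\le4M/\log 2\le 6M$. If $\|g\|=1$, then
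$$
\ent_\nu(g^2)\le\var_\nu(g^2)=\frac12\sum_{x,y}\nu(x)\nu(y)(g(x)-g(y))^2(g(x)+g(y))^2\le2T\cE_\nu(g).
$$

(c) This is the first step of the proof in \cite{A}. With $F(y)=\|f_y\|$, the chain rule reads $\ent_\pi(f^2)=\ent_\nu(F^2)+\sum_y\nu(y)\ent_\mu(f_y^2)$. Since $|F(x)-F(y)|\le\|f_x-f_y\|$, we have $\cE_\nu(F)\le\cE_\pi(f)$.
\end{proof}

\subsection{The minimum of commuting log-Sobolev inequalities}

Let $\rho$ be a probability measure of full support on a finite set. Call an operator $H$ \emph{admissible} if $H=\cL+b$, where $-\cL$ is a $\rho$-reversible Markov generator (possibly reducible) and $b\ge0$ is a constant, and if
$$
\ent_\rho(u^2)\le\langle u,Hu\rangle\qquad\text{for all }u .
$$
The minimum of commuting self-adjoint operators is defined by taking the minimum of the eigenvalues on each joint eigenvector.

\begin{lemma}\label{lem:min}
Let $H_0,\dots,H_N$ be commuting admissible operators with $H_0\ind=0$. Let $0<t\le1/4$, and let $D_1,\dots,D_N$ be numbers with $\sum_{i=1}^Ne^{-tD_i}\le t^3$. Then $H=\min(H_0,H_1+D_1,\dots,H_N+D_N)$ satisfies
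$$
\ent_\rho(u^2)\le(1+3t^2)\langle u,Hu\rangle\qquad\text{for all }u .
$$
\end{lemma}

\begin{proof}
Set $q=1+e^{4t}$. Gross' theorem (\cite{Gr}, \cite[Section 6.1]{DeS}) states that the inequality $\ent_\rho(u^2)\le\langle u,\cL u\rangle+b\|u\|^2$ implies $\|e^{-t\cL}\|_{2\to q}\le e^{b(1/2-1/q)}$. Since $\frac12-\frac1q=\frac12\tanh(2t)\le t$, we get
\begin{equation}\label{eq:gross}
\|e^{-tH_i}\|_{2\to q}\le1\qquad(0\le i\le N).
\end{equation}

We also need a form of the $2$-smoothness of $L^q$ (see \cite{BCL}): for $a\in\dR$ and $\rho(v)=0$,
\begin{equation}\label{eq:smooth}
\|a+v\|_q^2\le a^2+(q-1)\|v\|_q^2 .
\end{equation}
Indeed, for $a\ne0$ the function $\psi(r)=\|a+rv\|_q^2$ has $\psi'(0)=0$, and H\"older's inequality gives
$$
\psi''(r)\le2(q-1)\|a+rv\|_q^{2-q}\rho(|a+rv|^{q-2}v^2)\le2(q-1)\|v\|_q^2 .
$$

Choose a joint orthonormal eigenbasis containing $\ind$. Let $\Pi_i$ be the projection on the basis vectors for which $i$ is the first index attaining the minimum that defines $H$. The log-Sobolev inequality for $H_0$ gives $H_0\ge2$ on functions of mean zero, and the hypothesis forces $D_i\ge2$. Therefore $H\ind=0$, and $H\ge2$ on functions of mean zero.

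Write $u=a+w$ with $a\in\dR$ and $\rho(w)=0$. Put $w'=e^{-t^3H}w$ and $\theta=1-e^{-2t^3}$, so that $\|w'\|\le(1-\theta)\|w\|$. The function $v=\sum_{i\ge1}e^{-tD_i}e^{-tH_i}\Pi_iw'$ has mean zero, and $\|v\|_q\le t^3\|w\|$ by \eqref{eq:gross}. We have
$$
e^{-(t+t^3)H}u=(1-\theta)\,e^{-tH_0}\Big(a+\frac{\Pi_0w'}{1-\theta}\Big)+\theta\Big(a+\frac v\theta\Big).
$$
This is a convex combination of two functions whose $L^q$ norms are at most $(a^2+\|w\|^2)^{1/2}=\|u\|$. For the first function, use \eqref{eq:gross}. For the second, use \eqref{eq:smooth} and the bound $\sqrt{q-1}\,t^3=e^{2t}t^3\le\theta$, valid for $t\le1/4$. Thus $\|e^{-(t+t^3)H}\|_{2\to q}\le1$. The same bound holds for complex functions, because $q\ge2$.

We conclude by the usual interpolation argument (see \cite[Section 3]{DSC}), which needs only that $H$ is self-adjoint. The operators $e^{-z(t+t^3)H}$ are unitary on $L^2$ when $\Re z=0$, and are contractions from $L^2$ to $L^q$ when $\Re z=1$. By Stein's interpolation theorem,
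$$
\|e^{-r(t+t^3)H}u\|_{q_r}\le\|u\|,\qquad\frac1{q_r}=\frac12-\frac r2\tanh(2t),\quad 0\le r\le1 .
$$
Differentiating at $r=0$ gives $\frac12\tanh(2t)\ent_\rho(u^2)\le(t+t^3)\langle u,Hu\rangle$. Finally $(1+t^2)\,2t\coth(2t)\le(1+t^2)(1+\frac43t^2)\le1+3t^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

The bound $T\le6M$ is in Lemma~\ref{lem:base}. We prove the rest in five steps.

\medskip\noindent\emph{Step 1: product functions.}
Let $u_x$, $x\in V$, and $g\ge0$ have norm one, and put $W(x)=\cE_x(u_x)$. The function $f(\sigma,y)=g(y)\prod_xu_x(\sigma_x)$ satisfies
$$
\ent_\pi(f^2)\ge\sum_x\ent_{\mu_x}(u_x^2),\qquad\cE_\pi(f)=\cE_\nu(g)+\nu(Wg^2).
$$
The minimum defining $\lambda(W)$ is attained at some $g\ge0$, so $C_{LS}(\pi)\ge K$.

Let $0<s<1$. Bound $\ent_{\mu_x}(u_x^2)$ by $h(\{x\})$ if $g(x)\le s$, and by $S\nu(x)W(x)$ otherwise. Since $h$ is additive for independent lamps, Lemma~\ref{lem:base}(a) gives
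$$
\sum_x\ent_{\mu_x}(u_x^2)\le\frac M{(1-s)^2}\cE_\nu(g)+\frac S{s^2}\nu(Wg^2).
$$
The choice $s=\sqrt S/(\sqrt M+\sqrt S)$ proves the upper bound in \eqref{eq:K}.

For $s\ge0$ define the log-Sobolev defect of the lamp at $x$ by
$$
\Theta_x(s)=\max_{\|u\|=1}\big\{\ent_{\mu_x}(u^2)-s\,\cE_x(u)\big\}.
$$
This function is non-negative and non-increasing. It equals $h(\{x\})$ at $s=0$, and it vanishes exactly when $s\ge C_{LS}(\mu_x)$. We claim that
\begin{equation}\label{eq:dual}
\sum_x\Theta_x\big(K\nu(x)g(x)^2\big)\le K\cE_\nu(g)\qquad\text{whenever }\|g\|\ge1 .
\end{equation}
By monotonicity we may assume $\|g\|=1$. Choose $u_x$ attaining each maximum and put $W(x)=\cE_x(u_x)$. By the definition of $K$, the left side of \eqref{eq:dual} is at most $K\lambda(W)-K\nu(Wg^2)\le K\cE_\nu(g)$, as claimed.

Taking $g=\ind$ in \eqref{eq:dual} gives $\Theta_x(K\nu(x))=0$ for all $x$, that is, $K\ge S$. Taking a minimizer for $\lambda_A$ gives $h(A)\le K\lambda_A$, so $K\ge M$. This proves \eqref{eq:K}.

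\medskip\noindent\emph{Step 2: an inequality for each partition into blocks.}
Fix an integer $k\ge4$ and set
$$
\delta=k^{-2},\qquad m=\delta^{-4},\qquad\Gamma=\{0,\delta,2\delta,\dots,1\}.
$$
Let $B\subset V$ be a non-empty set of at most $m$ points. For $a\in\Gamma^B$ consider the following operator on functions of the lamps in $B$:
$$
H_a=\sum_{x\in B}\Big[K\nu(x)a_x^2\,\cL_x+\Theta_x\big(K\nu(x)a_x^2\big)\Big].
$$
These operators commute, and they are admissible by tensorization. The one with $a\equiv1$ vanishes on constants. Define penalties
$$
D(a)=\begin{cases}0&\text{if }a\equiv1,\\ 3/\delta&\text{if $a$ is any other constant},\\ 3m/\delta&\text{if $a$ is not constant.}\end{cases}
$$
Take $t=1/k$. Since $e^{-3k}\le k^{-6}$,
$$
\sum_{a\not\equiv1}e^{-tD(a)}\le k^{-4}+\big((k^2+1)k^{-6}\big)^m\le3k^{-4}\le t^3 .
$$
So Lemma~\ref{lem:min} applies to $\min_a(H_a+D(a))$, with constant $1+3\delta$.

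Let $(\phi_\alpha)$ be an orthonormal basis of $L^2(\mu)$ made of products of eigenfunctions of the lamps. Write $\cL_x\phi_\alpha=W_\alpha(x)\phi_\alpha$. Let $\cB$ be a partition of $V$ into blocks of at most $m$ points. Tensorizing the block inequalities gives
\begin{equation}\label{eq:blocks}
\ent_\mu(u^2)\le(1+3\delta)\sum_\alpha\Psi_\cB(W_\alpha)\langle u,\phi_\alpha\rangle^2,
\end{equation}
where
$$
\Psi_\cB(W)=\min_{a\in\Gamma^V}\Big\{K\nu(Wa^2)+\sum_x\Theta_x\big(K\nu(x)a_x^2\big)+\sum_{B\in\cB}D(a|_B)\Big\}.
$$

\medskip\noindent\emph{Step 3: a random partition.}
Choose a spanning tree $\mathcal T$ of $G$ with probability proportional to the product of the conductances $\nu(x)p(x,y)$ of its edges. By Kirchhoff's formula \cite[Chapter 4]{LP}, the probability that an edge lies in $\mathcal T$ is its conductance times the effective resistance between its endpoints. Hence, for every $g$,
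\begin{equation}\label{eq:tree}
\dE\sum_{\{x,y\}\in\mathcal T}(g(x)-g(y))^2\le T\,\cE_\nu(g).
\end{equation}
For each tree fix a closed walk that traverses each of its edges exactly twice. Cut this walk into consecutive \emph{segments} of $m$ steps, the last one possibly shorter. Assign each vertex to the first segment containing a step that ends at this vertex. This defines a random partition $\cB$ into blocks of at most $m$ points.

\medskip\noindent\emph{Step 4: rounding the ground state.}
We show that, for every $W\ge0$,
\begin{equation}\label{eq:psi}
\dE\,\Psi_\cB(W)\le(1+2\delta)^2\big[(1+9\delta)K+9\delta^{-11}T\big]\lambda(W).
\end{equation}
Take a non-negative minimizer for $\lambda(W)$ and multiply it by $1+2\delta$. The resulting function $g$ does not depend on the tree, and
$$
\|g\|=1+2\delta,\qquad\cE_\nu(g)+\nu(Wg^2)=(1+2\delta)^2\lambda(W).
$$
Call a segment \emph{flat} if the oscillation of $g$ on the vertices it visits is at most $\delta$, and \emph{rough} otherwise. If $x$ is assigned to a flat segment, let $a_x$ be the largest element of $\Gamma$ not exceeding the minimum of $g$ on that segment. Otherwise let $a_x$ be the largest element of $\Gamma$ not exceeding $g(x)$.

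In both cases $a_x\le g(x)$, and either $a_x=1$ or $a_x\ge(g(x)-2\delta)_+$. The function $(g-2\delta)_+$ has norm at least one and energy at most $\cE_\nu(g)$. Applying \eqref{eq:dual} to it, and recalling that $\Theta_x(K\nu(x))=0$, we obtain
\begin{equation}\label{eq:round}
K\nu(Wa^2)+\sum_x\Theta_x\big(K\nu(x)a_x^2\big)\le K\nu(Wg^2)+K\cE_\nu(g).
\end{equation}

It remains to bound the penalties. A flat segment with non-zero penalty contains a vertex where $g<1$, so it lies in $U=\{g\le1+\delta\}$. At most $|U|$ edges of the tree have both endpoints in $U$, and each is traversed twice. Allowing for the last segment, the number of such segments is at most
$$
\frac{2|U|}m+\ind_{U\ne\emptyset}\le\Big(\frac{3K}m+T\Big)\frac{\cE_\nu(g)}{\delta^2}.
$$
Here we used Lemma~\ref{lem:base}(a) and $2M_0\le3M\le3K$.

Along a rough segment, the squared increments of $g$ add up to at least $\delta^2/m$, by the Cauchy--Schwarz inequality. By \eqref{eq:tree}, the expected number of rough segments is therefore at most $2m\delta^{-2}T\cE_\nu(g)$. Altogether,
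$$
\dE\sum_{B\in\cB}D(a|_B)\le\frac3{\delta^3}\Big(\frac{3K}m+T+2m^2T\Big)\cE_\nu(g)\le\big(9\delta K+9\delta^{-11}T\big)\cE_\nu(g).
$$
Together with \eqref{eq:round}, this proves \eqref{eq:psi}.

\medskip\noindent\emph{Step 5: conclusion.}
Expand $f(\sigma,y)=\sum_\alpha\phi_\alpha(\sigma)g_\alpha(y)$. By orthogonality,
\begin{equation}\label{eq:diag}
\cE_\pi(f)=\sum_\alpha\big[\cE_\nu(g_\alpha)+\nu(W_\alpha g_\alpha^2)\big]\ge\sum_\alpha\lambda(W_\alpha)\|g_\alpha\|^2 .
\end{equation}
Apply \eqref{eq:blocks} to each $f_y$ and average over $y$ and $\cB$. This gives
$$
\sum_y\nu(y)\ent_\mu(f_y^2)\le(1+3\delta)\sum_\alpha\dE\,\Psi_\cB(W_\alpha)\,\|g_\alpha\|^2 .
$$
By \eqref{eq:psi}, \eqref{eq:diag} and Lemma~\ref{lem:base}(b),(c),
\begin{align*}
C_{LS}(\pi)&\le(1+3\delta)(1+2\delta)^2\big[(1+9\delta)K+9\delta^{-11}T\big]+2T\\
&\le(1+28k^{-2})K+14k^{22}T .
\end{align*}
Since $T\le6K$, the choice $k=\max(4,\lceil(K/T)^{1/24}\rceil)$ yields \eqref{eq:main}. \qed

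\begin{proof}[Proof of Corollary \ref{cor}]
Parts (i) and (ii) follow at once from the theorem. For (iii) we use a result of Oliveira and Peres \cite[Theorem 1]{OP}: the largest expected hitting time of the lazy simple random walk is at most $20(d_{\rm avg}/d_{\min})|V|\sqrt{1+2/\gap}$. Thus $T=O(|V|\,\gap^{-1/2})$. Also $S=O(|V|)$. By \eqref{eq:M0}, both are negligible compared with $M=M_0\log(1/\mu^*)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:inter}}

Write $\cV_B(u)=\|u-P_Bu\|^2$ and $d_x=\sum_y\nu(y)\|f_x-f_y\|^2$. Since $I-P_B$ is an orthogonal projection, for all $x$ and $B$ we have
\begin{equation}\label{eq:move}
\sum_y\nu(y)\cV_B(f_y)\le2\cV_B(f_x)+2d_x .
\end{equation}

\begin{proof}[Proof of (i)]
Let $g$ be a minimizer for $\lambda_A$ and let $\eta$ attain $h(A)$. The function $f(\sigma,x)=g(x)\ind_{\sigma_A=\eta}$ has energy $\lambda_A\|f\|^2$, and $\ent_\pi(f^2)\ge h(A)\|f\|^2$. So $C_{LS}(\pi)\ge M$. Testing the spectral gaps with the function $\sigma_x$ gives $C_{LS}(\pi)\ge2/\nu(x)$ and $C_{LS}(\mu)\ge2$.

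For the upper bound we follow \cite{A}, replacing the Poincar\'e inequality by
\begin{equation}\label{eq:dx}
\sum_xd_x\le72M_0\,\cE_\pi(f).
\end{equation}
We prove \eqref{eq:dx} by Maz'ya's truncation method \cite{Ma}. Let $g$ have $\nu$-median zero and let $v$ be $g_+$ or $g_-$. For $j\in\dZ$, the function $v_j=\min(2^j,(2^{j+1}-v)_+)$ vanishes on $A_j=\{v\ge2^{j+1}\}$ and equals $2^j$ on a set of measure at least $1/2$. Hence $4^j|A_j|\le2M_0\cE_\nu(v_j)$, and
$$
\sum_xv(x)^2\le\sum_j4^{j+2}|A_j|\le32M_0\sum_j\cE_\nu(v_j)\le32M_0\cE_\nu(v).
$$
Adding the two signs gives $\sum_xg(x)^2\le32M_0\cE_\nu(g)$. Also $|V|\,\|g\|^2\le2|V|\var_\nu(g)\le4M_0\cE_\nu(g)$ by \eqref{eq:M0}. So $\sum_{x,y}\nu(y)(g(x)-g(y))^2\le72M_0\cE_\nu(g)$. This inequality is unchanged by adding a constant to $g$. Applying it to $f(\sigma,\cdot)$ and averaging over $\sigma$ proves \eqref{eq:dx}.

The log-Sobolev inequality for $\mu$, with \eqref{eq:move} and \eqref{eq:dx}, now gives
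$$
\sum_y\nu(y)\ent_\mu(f_y^2)\le C_{LS}(\mu)\Big(\frac2{\nu^*}+144M_0\Big)\cE_\pi(f).
$$
We conclude by Lemma~\ref{lem:base}(c), since $C_{LS}(\nu)\le8M_0\le4M_0C_{LS}(\mu)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Only the upper bound remains. Fix $\varepsilon\in(0,1/3)$, take $m$ and $Z$ from $(F)$, and assume $|V|>3m$. Constants $C$ depend only on $\Delta,\kappa,\omega$. Constants $C_\varepsilon$ may also depend on $\varepsilon$ and $m$. In this proof, \emph{blocks} are the components of $V\setminus Z$.

Some realization has $|Z|\le\varepsilon|V|$. For it, some union of blocks has between $|V|/3$ and $2|V|/3$ points, and the indicator of this union shows that $\gap\le C\varepsilon$. So $\gap\to0$ along the sequence. By \eqref{eq:M0} and \eqref{eq:rothaus},
\begin{equation}\label{eq:small}
|V|=o(M),\qquad C_{LS}(\nu)=o(M).
\end{equation}

Now fix any realization of $Z$. Let $Z^+$ consist of $Z$ and its neighbors. For $x\notin Z$ let $U_x$ be the block containing $x$. For $x\in Z$ let $U_x$ consist of $x$ and the blocks adjacent to $x$. Each $U_x$ is connected and has at most $\Delta m+1$ points.

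\medskip\noindent\emph{Step 1: entropy of the lamps.}
We condition on the lamps in $Z$, as is usual for spin systems (see for example \cite{SZ}). Since $\mu$ is a positive Markov field, the blocks are independent given $\sigma_Z$, and the law of a block depends only on the lamps adjacent to it. In particular the projections $P_B$ of the blocks commute. Set
$$
h_B=\max_\eta\min_\tau\log\frac1{\mu(\sigma_B=\eta\mid\sigma_Z=\tau)} .
$$
Choosing a maximizing $\eta$ in each block, conditional independence gives
\begin{equation}\label{eq:super}
\sum_{B\subset A}h_B\le h(A)\qquad\text{for every union of blocks }A .
\end{equation}
Flipping one lamp adjacent to $B$ changes the conditional probabilities in $B$ by a factor at most $\omega^{-2}$. There are at most $\Delta|B\cap Z^+|$ such lamps, and $B\cap Z^+\ne\emptyset$ because $G$ is connected. So the constant in \eqref{eq:rothaus} for any conditional law of $\sigma_B$ is at most $h_B+C|B\cap Z^+|$. Put $w=(P_{V\setminus Z}u^2)^{1/2}$. The chain rule and tensorization give
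$$
\ent_\mu(u^2)\le\sum_B\big(h_B+C|B\cap Z^+|\big)\cV_B(u)+\ent_\mu(w^2).
$$
Since $w$ depends only on $\sigma_Z$, the last term is at most $\kappa\sum_{x\in Z}\cV_{\{x\}}(w)$.

For $x\in Z$ put $v=P_{U_x}u$ and $\tilde w=(P_{V\setminus Z}v^2)^{1/2}$. The function $v$ does not depend on the lamps in $U_x$, and the conditional laws of the blocks outside $U_x$ do not depend on $\sigma_x$. Hence $\tilde w$ does not depend on $\sigma_x$. By the conditional Minkowski inequality,
$$
\cV_{\{x\}}(w)\le\|w-\tilde w\|^2\le\|u-v\|^2=\cV_{U_x}(u).
$$
We have shown that
\begin{equation}\label{eq:corridor}
\ent_\mu(u^2)\le\sum_Bh_B\cV_B(u)+C\sum_{x\in Z^+}\cV_{U_x}(u).
\end{equation}

\medskip\noindent\emph{Step 2: the lamps near the walker.}
Given the lamps outside $U_x$, every configuration in $U_x$ has probability at least $\omega^{\Delta m+1}$. Comparison with the uniform measure gives $\cV_{U_x}\le C_\varepsilon\sum_{z\in U_x}\cV_{\{z\}}$. Therefore
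$$
\cV_{U_x}(f_x)\le C_\varepsilon\sum_{z\in U_x}\big(\cV_{\{z\}}(f_z)+\|f_x-f_z\|^2\big).
$$
Expand $f_x-f_z$ along a path in $U_x$ and sum over $x$. Each vertex and each edge occurs at most $C_\varepsilon$ times. All the weights $\nu(z)$ and $\nu(z)p(z,z')$, $z\sim z'$, are at least $1/(\Delta|V|)$. Hence
\begin{equation}\label{eq:local}
\sum_x\cV_{U_x}(f_x)\le C_\varepsilon|V|\,\cE_\pi(f).
\end{equation}

\medskip\noindent\emph{Step 3: the main term.}
For all $A\subset V$ and $g:V\to\dR$,
\begin{equation}\label{eq:soft}
h(A)\|g\|^2\le\frac M{(1-\varepsilon)^2}\cE_\nu(g)+\frac{\log(1/\omega)}{\varepsilon^2}\sum_{x\in A}g(x)^2 .
\end{equation}
Indeed, assume $\|g\|=1$ and put $A'=\{|g|\le\varepsilon\}$. Then $h(A)\le h(A')+|A\setminus A'|\log(1/\omega)$, and Lemma~\ref{lem:base}(a) bounds $h(A')$.

Let $(\phi_\alpha)$ be a joint orthonormal eigenbasis of the block projections $P_B$. Let $A_\alpha$ be the union of the blocks with $P_B\phi_\alpha=0$. Write $f=\sum_\alpha\phi_\alpha g_\alpha$ as before. Then
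$$
\sum_\alpha\cE_\nu(g_\alpha)\le\cE_\pi(f),\qquad\sum_\alpha\sum_{x\in A_\alpha}g_\alpha(x)^2=\sum_{x\notin Z}\cV_{U_x}(f_x).
$$
By \eqref{eq:super}, \eqref{eq:soft} and \eqref{eq:local},
$$
\sum_y\nu(y)\sum_Bh_B\cV_B(f_y)\le\sum_\alpha h(A_\alpha)\|g_\alpha\|^2\le\Big(\frac M{(1-\varepsilon)^2}+C_\varepsilon|V|\Big)\cE_\pi(f).
$$

\medskip\noindent\emph{Step 4: averaging over $Z$.}
The last bound, with \eqref{eq:corridor}, \eqref{eq:move} and \eqref{eq:local}, gives
$$
\sum_y\nu(y)\ent_\mu(f_y^2)\le\Big(\frac M{(1-\varepsilon)^2}+C_\varepsilon|V|\Big)\cE_\pi(f)+C\sum_{x\in Z^+}d_x .
$$
The numbers $d_x$ do not depend on $Z$, and $\dP(x\in Z^+)\le(\Delta+1)\varepsilon$. By \eqref{eq:dx}, the last term has expectation at most $C\varepsilon M\cE_\pi(f)$. Lemma~\ref{lem:base}(c) and \eqref{eq:small} now give $\limsup C_{LS}(\pi)/M\le(1-\varepsilon)^{-2}+C\varepsilon$. Let $\varepsilon\to0$.
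\end{proof}

\section{Examples}\label{sec:examples}

We revisit the four families for which \cite{A} gives the order of magnitude, and add an irregular graph. Unless stated otherwise, the lamps are fair and the base walk is simple.

\subsection{The torus}

Let $G=\dZ_n^d$, with $d$ fixed and $n\to\infty$. Let $\dT^d=\dR^d/\dZ^d$ and
$$
c_d=2d\,\sup\Big\{\frac{|\{u=0\}|\int u^2}{\int|\nabla u|^2}:\ u\in H^1(\dT^d)\text{ non-constant}\Big\}.
$$
We claim that $M_0\sim c_dn^{d+2}$. Corollary~\ref{cor}(iii) then gives
$$
C_{LS}(\pi)\sim c_d(\log2)\,n^{d+2}.
$$
Note first that $M_0\asymp n^{d+2}$ by \eqref{eq:M0}. Identify functions on $\dZ_n^d$ with step functions on $\dT^d$. Given $u$, the cell averages $g_n$ of $|u|$ converge to $|u|$ in $L^2$ and satisfy $2dn^2\cE_\nu(g_n)\le\int|\nabla u|^2$. For $s>0$ we have $\liminf\nu(g_n\le s)\ge|\{u=0\}|$. Lemma~\ref{lem:base}(a), with $s\to0$, gives $\liminf M_0/n^{d+2}\ge c_d$.

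For the converse we use the discrete Rellich theorem: if $\|g_n\|^2+n^2\cE_\nu(g_n)$ is bounded, then along a subsequence $g_n$ converges in $L^2$ to some $u$ with $\int|\nabla u|^2\le\liminf2dn^2\cE_\nu(g_n)$. Let $A_n$ attain $M_0$, let $g_n\ge0$ attain $\lambda_{A_n}$, and put $a_n=\nu(A_n)$. Then $n^2\cE_\nu(g_n)=O(a_n)$, so $\var_\nu(g_n)=O(a_n)$.

Suppose that $a_n\to0$ along a subsequence. Then $\nu(g_n)\to1$, and the functions $v_n=(g_n-\nu(g_n))/\sqrt{a_n}$ are relatively compact in $L^2$. This contradicts $\nu(v_n^2\ind_{A_n})\to1$. So every subsequence has a further subsequence along which $a_n\to a>0$ and $g_n\to u$ in $L^2$. Then $\int u^2=1$ and $|\{u=0\}|\ge a$, which gives $\limsup M_0/n^{d+2}\le c_d$.

For $d=1$, an arc minimizes $\lambda_A$ among sets of a given size. Hence
$$
M_0=\max_{1\le j<n}\frac{n-j}{1-\cos(\pi/(j+1))},\qquad c_1=\frac8{27\pi^2}.
$$

Next let each lamp perform simple random walk on $\dZ_\ell$, whose log-Sobolev constant is of order $\ell^2$ \cite{DSC}. Corollary~\ref{cor}(i) gives $C_{LS}(\pi)\asymp n^d(\ell^2+n^2\log\ell)$, uniformly in $n,\ell\ge3$.

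\subsection{Ising lamps on the torus}

Take heat-bath lamps on $\dZ_n^d$ with $\mu(\sigma)\propto\exp(\beta\sum_{\{x,y\}\in E}\sigma_x\sigma_y)$, where $0\le\beta<\beta_c(d)$ is fixed. Let $\psi(\beta)$ be the pressure, that is, the limit of the logarithm of the partition function divided by the volume. We show that
$$
C_{LS}(\pi)\sim c_d\,\big(\psi(\beta)+\beta d\big)\,n^{d+2}.
$$
Bauerschmidt and Dagallier \cite{BD} proved that $C_{LS}(\mu)$ is bounded in $n$ for $\beta<\beta_c(d)$. So Theorem~\ref{th:inter}(ii) applies, and it remains to check that $M\sim\theta M_0$, where $\theta=\psi(\beta)+\beta d$.

Let $\partial A$ be the edge boundary of $A$. For $0<\varepsilon<1/2$, large $n$ and all $A$,
\begin{equation}\label{eq:ising}
\big|h(A)-\theta|A|\big|\le\varepsilon|A|+C_\varepsilon|\partial A| .
\end{equation}
To see this, tile the torus by boxes with sides between $\ell$ and $2\ell$, and let $A'$ be the union of the boxes contained in $A$. Then $|A\setminus A'|\le(2\ell)^d|\partial A|$ and $0\le h(A)-h(A')\le C|A\setminus A'|$. Deleting the interactions on the edges that leave these boxes changes $h(A')$ by $O(|A|/\ell)$, and makes the boxes independent with free boundary conditions. In a free box $Q$, a chessboard configuration is least likely, and its probability is $e^{-(\theta+o(1))|Q|}$ as $\ell\to\infty$. This proves \eqref{eq:ising}.

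Given $A$, let $g\ge0$ attain $\lambda_A$, and put $A_s=\{g\le s\}\supset A$. The co-area formula, the Cauchy--Schwarz inequality and Lemma~\ref{lem:base}(a) give
$$
\int_0^\varepsilon|\partial A_s|\,ds\le(2d|A_\varepsilon|)^{1/2}(2dn^d\lambda_A)^{1/2}\le4d\,(n^dM_0)^{1/2}\lambda_A .
$$
So some $s\le\varepsilon$ has $|\partial A_s|=o(M_0)\lambda_A$, uniformly in $A$. Applying \eqref{eq:ising} and Lemma~\ref{lem:base}(a) to $A_s$ yields
$$
\frac{h(A)}{\lambda_A}\le\frac{(\theta+\varepsilon)M_0}{(1-\varepsilon)^2}+o(M_0),\qquad
\frac{(\theta-\varepsilon)|A|}{\lambda_A}\le\frac M{(1-\varepsilon)^2}+o(M_0).
$$
Maximizing over $A$, and then letting $n\to\infty$ and $\varepsilon\to0$, gives $M\sim\theta M_0$.

\subsection{The regular tree}

Fix $b\ge2$ and take the complete $b$-ary tree with $n$ vertices. Put rate $1/(b+1)$ on every edge, so that $\nu$ is uniform. Nestoridi and Nguyen \cite[Lemma 3.1]{NN} proved that $\gap\sim\frac{b-1}{(b+1)n}$. By \eqref{eq:M0}, $M_0\le(1+o(1))\frac{b+1}{b-1}n^2$.

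Let $|x|$ be the depth of $x$. Set $g(x)=b-(b-1)b^{-|x|}$ on one branch below the root, and $g(x)=b^{-|x|}$ elsewhere. For fixed $0<s<1$,
$$
\cE_\nu(g)\sim\frac{(b-1)^2}{(b+1)n},\qquad\|g\|^2\to b,\qquad|\{g\le s\}|\sim\frac{b-1}b\,n .
$$
Lemma~\ref{lem:base}(a), with $s\to0$, gives the matching lower bound on $M_0$. Since $S=2n$ and $T=O(n\log n)$, Corollary~\ref{cor}(ii) yields
$$
C_{LS}(\pi)\sim\frac{b+1}{b-1}(\log2)\,n^2 .
$$

\subsection{The complete graph}

Take $n$ vertices, $p(x,y)=1/n$, and fair lamps sped up by a fixed factor $r>0$. Then $M=n\log2$, $S=2n/r$ and $T=2n$, so the commute time is not negligible. Here we can compute directly.

The basis in \eqref{eq:diag} is the Walsh basis $(\phi_A)_{A\subset V}$, with potentials $r\ind_A$. The ground state equation $(1+r\ind_A-\lambda)g=\nu(g)$ shows that $\lambda=\lambda(r\ind_A)$ satisfies $\lambda(1+r-\lambda)=r|A|/n$. Hence $|A|\le n(1+1/r)\lambda(r\ind_A)$, with asymptotic equality for singletons. Gross' inequality $\ent_\mu(u^2)\le2\sum_A|A|\langle u,\phi_A\rangle^2$, together with Lemma~\ref{lem:base}(c) and \eqref{eq:rothaus}, gives $C_{LS}(\pi)\le2n(1+1/r)+2+\log n$. Comparison with the spectral gap gives $C_{LS}(\pi)\ge2/\lambda(r\ind_{\{x\}})$. Thus
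$$
C_{LS}(\pi)\sim2(1+1/r)\,n .
$$
For $r=4$ this is $2.5n$, whereas $K\le2.4n$ by \eqref{eq:K}. So $C_{LS}(\pi)\sim K$ can fail without the condition on $T$. For $r=1$ we get $8n$ in the normalization of \cite{A}, so the numerical constant $6$ in Theorem~1 of its arXiv version has to be increased.

\subsection{The hypercube}

On $\{0,1\}^N$ we have $\gap=2/N$, so $M_0\le N2^{N-1}$ by \eqref{eq:M0}. The half-cube $A=\{x_1=0\}$ has $\lambda_A=1/N$, so equality holds. By Corollary~\ref{cor}(iii),
$$
C_{LS}(\pi)\sim(\log2)\,N2^{N-1}.
$$

\subsection{An irregular graph}

Join two complete graphs on $n$ vertices by one edge, and attach one pendant vertex $o$. The diameter is bounded, so $T=O(n^2)$. The bound $\gap\ge1/T$ and the indicator of a clique show that $\gap\asymp n^{-2}$. Since $\nu^*\asymp n^{-2}$, the bound of \cite{A} is of order $n^4$.

Every non-empty $A\ne\{o\}$ satisfies $|A|=O(n\,\nu(A))$. Since $\lambda_A\ge\nu(A)\gap$, this gives $|A|/\lambda_A=O(n^3)$. Also $1/\lambda_{\{o\}}\le T$. With \eqref{eq:M0} we get $M_0\asymp n^3$, while $S\asymp n^2$. By Corollary~\ref{cor}(i),
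$$
C_{LS}(\pi)\asymp n^3 .
$$

\begin{thebibliography}{99}

\bibitem{A} E.~Abakumov et al., \emph{The logarithmic Sobolev constant of the lamplighter}, J. Math. Anal. Appl. 399 (2013), 576--585; arXiv:1011.1764.

\bibitem{BCL} K.~Ball, E.~Carlen and E.~Lieb, \emph{Sharp uniform convexity and smoothness inequalities for trace norms}, Invent. Math. 115 (1994), 463--482.

\bibitem{BD} R.~Bauerschmidt and B.~Dagallier, \emph{Log-Sobolev inequality for near critical Ising models}, arXiv:2202.02301.

\bibitem{DeS} J.-D.~Deuschel and D.~Stroock, \emph{Large Deviations}, Academic Press, 1989.

\bibitem{DSC} P.~Diaconis and L.~Saloff-Coste, \emph{Logarithmic Sobolev inequalities for finite Markov chains}, Ann. Appl. Probab. 6 (1996), 695--750.

\bibitem{GT} M.~Ganapathy and P.~Tetali, \emph{A tight bound for the lamplighter problem}, arXiv:math/0610345.

\bibitem{Gr} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. 97 (1975), 1061--1083.

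\bibitem{HJ} O.~H\"aggstr\"om and J.~Jonasson, \emph{Rates of convergence for lamplighter processes}, Stochastic Process. Appl. 67 (1997), 227--249.

\bibitem{KMP} J.~Komj\'athy, J.~Miller and Y.~Peres, \emph{Uniform mixing time for random walk on lamplighter graphs}, Ann. Inst. Henri Poincar\'e Probab. Stat. 50 (2014), 1140--1160.

\bibitem{KP} J.~Komj\'athy and Y.~Peres, \emph{Mixing and relaxation time for random walk on wreath product graphs}, arXiv:1208.5930.

\bibitem{LNW} F.~Lehner, M.~Neuhauser and W.~Woess, \emph{On the spectrum of lamplighter groups and percolation clusters}, Math. Ann. 342 (2008), 69--89.

\bibitem{LP} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.

\bibitem{Ma} V.~Maz'ya, \emph{Sobolev Spaces}, Springer, 1985.

\bibitem{NN} E.~Nestoridi and O.~Nguyen, \emph{On the spectrum of random walks on complete finite $d$-ary trees}, arXiv:1912.06771.

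\bibitem{OP} R.~I.~Oliveira and Y.~Peres, \emph{Random walks on graphs: new bounds on hitting, meeting, coalescing and returning}, arXiv:1807.06858.

\bibitem{PR} Y.~Peres and D.~Revelle, \emph{Mixing times for random walks on finite lamplighter groups}, Electron. J. Probab. 9 (2004), 825--845.

\bibitem{Ro} O.~Rothaus, \emph{Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities}, J. Funct. Anal. 64 (1985), 296--313.

\bibitem{STY} J.~Salez, K.~Tikhomirov and P.~Youssef, \emph{Upgrading MLSI to LSI for reversible Markov chains}, arXiv:2212.06028.

\bibitem{SZh} L.~Saloff-Coste and T.~Zheng, \emph{Random walks and isoperimetric profiles under moment conditions}, arXiv:1501.05929.

\bibitem{SZ} D.~Stroock and B.~Zegarli\'nski, \emph{The logarithmic Sobolev inequality for discrete spin systems on a lattice}, Comm. Math. Phys. 149 (1992), 175--193.

\end{thebibliography}

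\end{document}
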